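# A Short Proof of the Maximal Monotonicity of Diagonal Subdifferential Operators

Claude

*Autonomous unpublished manuscript*

Let $f$ be a real-valued bifunction on a reflexive Banach space, equal to zero on the diagonal. Iusem proved that its two diagonal subdifferential operators coincide and are maximal monotone if $f$ is concave-convex and continuous. He gave companion results in which $f$ or $-f$ is monotone, with convexity or concavity in one argument and continuity in the other. We derive all three statements from one cycle of inclusions, which gives equality, monotonicity and maximality together. The only result quoted without proof is the Hahn–Banach theorem. The argument is valid in every real topological vector space, and in the concave-convex case it needs only separate continuity.

*Keywords:* Diagonal subdifferential, maximal monotone operator, monotone bifunction, monotone polar

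*2020 Mathematics Subject Classification:* 47H05, 49J35, 90C47

## 1. Introduction

Let $X$ be a real topological vector space, for instance a Banach space, and let $X^*$ be its continuous dual. A bifunction $f:X\times X\to\mathbb R$ with $f(x,x)=0$ for all $x$ has two *diagonal subdifferential operators* $R_f,S_f:X\to\mathcal P(X^*)$, given by

$$R_f(x)=\{u\in X^*:\ \langle u,y-x\rangle\le -f(y,x)\ \text{ for all } y\in X\},\tag{1}$$

$$S_f(x)=\{u\in X^*:\ \langle u,y-x\rangle\le f(x,y)\ \text{ for all } y\in X\}.\tag{2}$$

These sets are the subdifferentials at $x$ of $-f(\cdot,x)$ and of $f(x,\cdot)$, respectively. The zeros of $S_f$ are the points $x$ with $f(x,y)\ge0$ for all $y$, that is, the solutions of the equilibrium problem for $f$ (see [2]). Maximal monotonicity of $S_f$ therefore places that problem within the theory of monotone operators.

The main theorem of Iusem [7, Theorem 3.6] gives three sets of conditions for maximal monotonicity when $X$ is a reflexive Banach space. In the principal case, where $f$ is concave-convex and continuous, his proof has two stages. The first obtains $R_f=S_f$ from local boundedness, demiclosedness, weak compactness and separation, and deduces monotonicity from that of the saddle point operator. The second obtains maximality from Asplund's renorming and Rockafellar's surjectivity criterion, through an existence theorem for equilibrium problems based on Ky Fan's lemma.

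Reflexivity was removed by Boţ and Grad [3] and by Iusem and Svaiter [8], who also treat bifunctions on closed convex subsets. The shortest earlier proof of the principal case known to us is that of [3, Theorems 7 and 8]. It attaches two convex functions on $X\times X^*$ to $f$, computes their conjugates by the Fenchel–Moreau theorem, and applies a maximality theorem of Marques Alves and Svaiter [9]. A lemma of Blum and Oettli [2] then identifies the two operators.

For monotone $f$, the closest result states that $S_f$ is maximal monotone if it has nonempty values and each $f(\cdot,y)$ is upper semicontinuous on segments. It is due to Hadjisavvas and Khatibzadeh [5, Proposition 3.5] in reflexive spaces. It was extended to all Banach spaces in [3, Theorem 14], again by means of [9]. We quote [5] from the account in [3], and we have not examined the proofs in [5] and [8].

Our proof uses no compactness, renorming, conjugation or existence of equilibria, and it checks maximality from the definition. For operators $T,T':X\to\mathcal P(X^*)$, write $T\subset T'$ if $T(x)\subset T'(x)$ for all $x$. The *monotone polar* of $T$ (see [10]) is

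$$T^\mu(x)=\{u\in X^*:\ \langle v-u,z-x\rangle\ge0\ \text{ for all } z\in X,\ v\in T(z)\}.$$

By definition, $T$ is *monotone* if $T\subset T^\mu$, and *maximal monotone* if in addition it has no proper monotone extension. Every monotone extension of $T$ is contained in $T^\mu$, so $T=T^\mu$ implies that $T$ is maximal monotone. We will show that, under each of the three sets of conditions,

$$R_f\subset S_f^\mu\subset S_f\subset R_f.\tag{3}$$

The individual steps have precedents. The first inclusion is a computation that occurs in the proof of [1, Lemma 3], where maximality is a hypothesis. The second is the classical argument along a segment due to Minty [11] and Browder [4], and we claim no novelty for its use when $f$ is monotone. Their consequence $R_f\subset S_f$ is, for convex $f(x,\cdot)$, the lemma of Blum and Oettli in the form [3, Lemma 5].

The simplification comes from inserting the polar between $R_f$ and $S_f$ *before* either operator is known to be monotone. The argument that identifies the two operators then also proves that they are monotone and maximal.

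Section 2 establishes the first two inclusions in (3). Section 3 closes the cycle.

## 2. Comparison of the diagonal subdifferential operators

We label the possible assumptions on $f:X\times X\to\mathbb R$ as in [7].

- A1) Each function $f(\cdot,y)$ is concave.
- A2) Each function $f(x,\cdot)$ is convex.
- A3) $f$ vanishes on the diagonal of $X\times X$.
- A4) $f(x,y)+f(y,x)\le0$ for all $x,y\in X$ (monotonicity of $f$).
- A5) $f(x,y)+f(y,x)\ge0$ for all $x,y\in X$ (monotonicity of $-f$).
- A6) $f$ is jointly continuous.

Also as in [7], we put $g(x,y)=-f(y,x)$. Passing from $f$ to $g$ preserves A3), exchanges A1) with A2), exchanges A4) with A5), and exchanges continuity in the first argument with continuity in the second. Substitution in (1) and (2) gives

$$R_g=S_f,\qquad S_g=R_f.\tag{4}$$

The next result requires neither convexity nor monotonicity.

**Proposition 2.1.** *Suppose that $f$ satisfies* A3)*, that $S_f(z)\neq\emptyset$ for all $z\in X$, and that each $f(\cdot,y)$ is upper semicontinuous on segments. Then $R_f\subset S_f^\mu\subset S_f$.*

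**Proof.** Let $u\in R_f(x)$. For any $z\in X$ and $v\in S_f(z)$, (1) and (2) give

$$\langle u,z-x\rangle\le -f(z,x)\le\langle v,z-x\rangle.$$

Hence $u\in S_f^\mu(x)$.

Now let $u\in S_f^\mu(x)$ and $y\in X$. For $t\in(0,1)$, put $z_t=x+t(y-x)$ and pick $v_t\in S_f(z_t)$. The definition of the polar gives $t\langle v_t-u,y-x\rangle\ge0$. Therefore, using (2),

$$(1-t)\langle u,y-x\rangle\le(1-t)\langle v_t,y-x\rangle=\langle v_t,y-z_t\rangle\le f(z_t,y).$$

Letting $t\downarrow0$ in the two outer terms yields $\langle u,y-x\rangle\le f(x,y)$. As $y$ is arbitrary, $u\in S_f(x)$. □

The functionals $v_t$ drop out before the limit is taken. This is why no boundedness or compactness is needed.

## 3. Equality and maximal monotonicity of the operators

To apply Proposition 2.1 we need $S_f$ to have nonempty values. This comes from the textbook fact below (see, e.g., [6]). We include its usual proof for completeness.

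**Proposition 3.1.** *Let $\varphi:X\to\mathbb R$ be convex and bounded above on a neighborhood of $x$. Then there is $u\in X^*$ with $\langle u,h\rangle\le\varphi(x+h)-\varphi(x)$ for all $h\in X$.*

**Proof.** Put $\psi(h)=\varphi(x+h)-\varphi(x)$. By convexity, $\psi(th)/t$ is nondecreasing in $t>0$ and bounded below by $-\psi(-h)$. So $p(h)=\lim_{t\downarrow0}\psi(th)/t$ is finite, and $p\le\psi$. The function $p$ is convex and positively homogeneous, hence sublinear. The Hahn–Banach theorem provides a linear functional $u\le p\le\psi$. Being bounded above on a neighborhood of $0$, $u$ is continuous. □

We can now prove the main theorem. It contains [7, Theorem 3.6], item by item.

**Theorem 3.2.** *Let $X$ be a real topological vector space, and let $f:X\times X\to\mathbb R$ satisfy one of the following sets of assumptions:*

*i)* A1), A2), A3)*, and $f$ is continuous in each argument separately (as it is under* A6)*);*

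*ii)* A2), A3), A4)*, and each $f(\cdot,y)$ is continuous;*

*iii)* A1), A3), A5)*, and each $f(x,\cdot)$ is continuous.*

*Then $R_f=S_f$, and this operator is maximal monotone.*

**Proof.** By (4), case *iii)* is case *ii)* applied to $g$, so we consider only *i)* and *ii)*.

For each $x$, the convex function $f(x,\cdot)$ has a continuous majorant: itself in case *i)*, and $-f(\cdot,x)$ in case *ii)*. Hence $S_f(x)\ne\emptyset$ by Proposition 3.1, and Proposition 2.1 gives

$$R_f\subset S_f^\mu\subset S_f.\tag{5}$$

It remains to show that $S_f\subset R_f$. In case *i)*, $g$ also satisfies *i)*, so (5) applied to $g$ gives $R_g\subset S_g$. By (4), this is the required inclusion. In case *ii)*, it follows from (1), (2) and $f(x,y)\le-f(y,x)$.

Thus $R_f=S_f=S_f^\mu$, which proves the theorem. □

We end with three comments.

First, Boţ and Grad [3, Remark 2] doubted that items *ii)* and *iii)* of Iusem's theorem hold as stated, because no semicontinuity is assumed in the convex, respectively concave, argument. Their version of *ii)* assumes that $f(x,\cdot)$ is continuous. The majorant $-f(\cdot,x)$ used above shows that Iusem's statements need no additional hypothesis.

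Second, convexity and concavity served only to produce subgradients. Suppose that $f$ satisfies A4) and the hypotheses of Proposition 2.1. Then A4) gives $S_f\subset R_f$, so (3) holds and $S_f$ is maximal monotone. This recovers [3, Theorem 14] and, with Proposition 3.1, also [3, Theorem 11], without the use of [9]. The results of [3, 5, 8] for bifunctions on proper subsets of $X$ are not part of Iusem's theorem, and we make no claim about them.

Third, the continuity assumptions cannot simply be omitted. If $\ell$ is a discontinuous linear functional on $X$, then $f(x,y)=\ell(y-x)$ satisfies A1)–A5) and is continuous on segments in each argument, but $R_f$ and $S_f$ have empty graphs. On $X=\mathbb R$, the bifunction $f(x,y)=\operatorname{sign}(x)(y-x)$, with $\operatorname{sign}(0)=0$, satisfies A2)–A4) and is continuous in $y$. Here $S_f(x)=\{\operatorname{sign}(x)\}$ is nonempty for every $x$, but $S_f$ is not maximal, since $1\in S_f^\mu(0)\setminus S_f(0)$.
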